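# THE EXACT REGRET EXPONENT OF NETWORK SECURITY GAMES WITH CONTAGION AND INFORMED ATTACKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender facing contagious attacks learns node values from the nodes it protects and the regions that are hit. The existing guarantee for this feedback concerns a surrogate objective and requires the attacker to move before the values are realized. We determine the minimax regret exponent for the actual loss when the attacker sees the current values. Suppose the budget covers a fraction $\eta$ of the nodes whose values are uncertain, and one attack reaches at most $s$ of them. For every horizon $T$ that is superpolynomial and subexponential in the number of these nodes, the minimax regret is $T^{\gamma+o(1)}$, where

$$\gamma=\max\left\{\frac23,\ 1-\frac{\eta^s}{2-\eta^s}\right\}.$$

The upper bound allows arbitrary time-varying values. The lower bound uses i.i.d. value vectors on bounded-degree graphs, and holds against adaptive monitoring combined with attack feedback. Learning therefore has a phase transition at $\eta^s=1/2$. Below it, $1-\gamma$ decays exponentially with the reach of an attack.

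## 1 INTRODUCTION

In a network security game with contagion, an attack damages every unprotected node near its target. The offline theory assumes that the attacker knows the node values and chooses the most damaging target (Bai et al., 2021; 2023). Anonymous (2027) introduced a learning version in which values fluctuate and a protected node also serves as a sensor. That work proves an $O(\sqrt{T\log T})$ approximation-regret bound for a surrogate evaluated at the mean values. It explicitly excludes attackers who react to current values, and it lists time-varying values and costly monitoring as future work.

The exclusion matters, because an attacker who can read the current load will strike where it peaks. Mean values then fail to determine the best defense. Take three isolated nodes whose values are fair bits, with the first two equal and the third their complement. Protecting only the third node gives expected loss $1/2$, while protecting only one of the others gives loss $1$.

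The defender must therefore learn how values vary jointly, although it never sees all of them together. We ask how quickly this can be done, and how the answer depends on the budget and the extent of contagion.

### 1.1 Our Results

**Upper Bound.** We give a learner with regret $O(D^{1-\gamma}T^{\gamma}\log T)$, where $D$ is the logarithm of the number of feasible defenses (Theorem 3.3). It competes with the best fixed defense on the actual loss and respects the budget in every round. It allows arbitrary value sequences and general defending requirements.

**Lower Bound.** No learner achieves a smaller exponent (Theorem 4.1). The defender may choose its sensors adaptively, and every attack reveals a most damaging region. We construct networks in which neither advantage improves the exponent.

**Consequences.** The two bounds determine the minimax exponent (Theorem 5.1). At $\eta=0.4$, it is $0.75$ for $s=1$, about $0.913$ for $s=2$, and about $0.967$ for $s=3$. On general networks, regret $\mathrm{poly}(|V|)\,T^{1-c}$ is impossible for every $c>0$.

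These results concern information rather than running time, and the learner enumerates feasible defenses. The matching lower bound uses some nodes of known positive value. Without such nodes, we obtain two-sided bounds that do not coincide (Corollary 5.2).

### 1.2 Related Work

For known values, Bai et al. (2021; 2023) prove NP-hardness and give bi-criteria approximations. Balcan et al. (2015) study repeated Stackelberg games with a known finite list of attacker types, and Chen et al. (2026) obtain square-root regret under varying attack intensities. Bampis et al. (2019) study the computational complexity of online min-max problems. Our question differs in that the defense determines which part of a jointly varying value vector is seen.

A fixed finite partial-monitoring game with nontrivial sublinear regret has exponent $1/2$ or $2/3$ (Bartók et al., 2014). Lattimore (2022) constructs infinite games with other exponents. Here the intermediate exponents arise because the network grows with the horizon.

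The closest technical work is lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013). When each coordinate survives with probability $\mu$, estimating the probability of one string to accuracy $\delta$ takes $\delta^{-2\max\{1,(1-\mu)/\mu\}}$ samples, up to logarithms (Polyanskiy et al., 2017; see also De et al., 2017). Our one-dimensional calculations are explicit versions of this result, and Laguerre polynomials appear in related calculations of Polyanskiy & Wu (2019). The game adds overlapping regions, observations chosen by the learner, and feedback chosen by the attacker. We also borrow the exploration scheme of label-efficient prediction (Cesa-Bianchi et al., 2005), additive secret sharing, and the idea of hiding an optimum in a product of correlations, as in polynomial bandits (Huang et al., 2021).

## 2 Problem formulation

Let $G=(V,E)$ be a graph and fix $k\ge1$. The attack region $\mathcal N(u)$ is the closed $k$-hop neighborhood of $u$. Given requirements $\theta_v>0$ and a budget $R$, define

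$$\mathcal F=\Big\{S\subseteq V:\sum_{v\in S}\theta_v\le R\Big\},\qquad L_u(S;\boldsymbol\alpha)=\sum_{v\in\mathcal N(u)\setminus S}\alpha_v,\qquad L(S;\boldsymbol\alpha)=\max_uL_u(S;\boldsymbol\alpha).$$

Each value lies in a known interval $[a_v,b_v]\subseteq[0,\infty)$, scaled so that $\sum_{v\in\mathcal N(u)}b_v\le1$ for every $u$. The supports in Anonymous (2027) have $a_v=0$. Let $U=\{v:a_v<b_v\}$ be the set of *uncertain* nodes, and write

$$n=|U|,\qquad e_u=\mathcal N(u)\cap U,\qquad s=\max_u|e_u|,\qquad \eta=\frac{R}{\sum_{v\in U}\theta_v}.$$

**Values and decision timing.** The vectors $\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^T$ are either fixed arbitrarily before play or drawn i.i.d. Their coordinates may be dependent. In round $t$, the defender chooses $S_t\in\mathcal F$ using past observations. The attacker sees $S_t$ and $\boldsymbol\alpha^t$ and chooses $u_t$ uniformly among the maximizers of $L_u(S_t;\boldsymbol\alpha^t)$. The defender then observes $u_t$ and the values on $\mathcal N(u_t)\cup S_t$.

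**Definition 2.1** (Loss regret).

$$\mathcal R(T)=\mathbb E\sum_{t=1}^TL_{u_t}(S_t;\boldsymbol\alpha^t)-\min_{S\in\mathcal F}\mathbb E\sum_{t=1}^TL(S;\boldsymbol\alpha^t).$$

For $\mu\in(0,1)$, put

$$\kappa(\mu)=2\max\Big\{1,\frac{1-\mu}{\mu}\Big\},\qquad \gamma(\mu)=\frac{\kappa(\mu)}{\kappa(\mu)+1}=\max\Big\{\frac23,\,1-\frac{\mu}{2-\mu}\Big\}.$$

The function $\gamma$ is continuous and nonincreasing.

**Laguerre polynomials.** Let $\ell_m(z)=\sum_{j=0}^m\binom mj(-z)^j/j!$. We use two classical facts (Szegő, 1975, Sections 5.1 and 7.21). For $z\ge0$ and $|x|<1$,

$$|\ell_m(z)|\le e^{z/2},\qquad \sum_{m\ge0}\ell_m(z)x^m=\frac1{1-x}\exp\Big(z-\frac z{1-x}\Big).\tag{1}$$

## 3 Learning against an informed attacker

### 3.1 Overlapping regions as a mixture of disjoint regions

A *monitoring profile* is a vector $\mathbf p\in(0,1)^U$. It has *visibility* $\mu\in(0,1)$ if $\prod_{v\in e_u}p_v\ge\mu$ for every $u$. Set $w_v=\log p_v/\log\mu$ and $w(e)=\sum_{v\in e}w_v$, so that $w(e_u)\le1$. For $x\in(0,1]$, let $Q_x$ contain each $v\in U$ independently with probability $x^{w_v}$. Thus $Q_\mu$ is a sample from the profile.

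Call a family $\mathcal H$ of subsets of $U$ *admissible* if every member has weight at most one. The empty set may be a member. Define

$$\mathcal H[Q]=\{e\in\mathcal H:e\subseteq Q\},\qquad Z_{\mathcal H}(x)=\Pr(\mathcal H[Q_x]=\varnothing).$$

For $m$ disjoint sets of weight one, $Z_{\mathcal H}(x)=(1-x)^m$. The next lemma expresses every admissible family in terms of these.

**Lemma 3.1** (Mixture representation). *For admissible $\mathcal H$, there are unique numbers $\pi_{\mathcal H}(m)\ge0$ with*

$$Z_{\mathcal H}(x)=\sum_{m\ge0}\pi_{\mathcal H}(m)(1-x)^m\qquad(0<x\le1).$$

*They sum to at most one, $\pi_{\mathcal H}(0)=\mathbf 1\{\mathcal H=\varnothing\}$, and*

$$\mathbb E\,\pi_{\mathcal H[Q_\mu]}(j)=\sum_m\pi_{\mathcal H}(m)\Pr(\mathrm{Bin}(m,\mu)=j).\tag{2}$$

*Proof.* The function $Z_{\mathcal H}$ is a multilinear polynomial in the quantities $x^{w_v}$. It is therefore analytic for $|x-1|<1$, and the expansion is its Taylor series at $1$. We show that the coefficients are nonnegative.

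Call $v$ pivotal if $Q_x\cup\{v\}$ contains a member of $\mathcal H$ but $Q_x\setminus\{v\}$ does not. Differentiating the multilinear polynomial gives the Margulis–Russo formula

$$-Z'_{\mathcal H}(x)=\sum_vw_vx^{w_v-1}\Pr(v\text{ is pivotal}).$$

Order the members of $\mathcal H$. Split the pivotal event according to the first $e\ni v$ with $e\setminus\{v\}\subseteq Q_x$. The part belonging to $e$ occurs exactly when $e\setminus\{v\}\subseteq Q_x$ and $Q_x$ contains no member of

$$\mathcal H_{v,e}=\{e'\setminus e:\ e'\in\mathcal H,\text{ and either }v\notin e'\text{ or }e'\text{ precedes }e\}.$$

This family is admissible, and the two conditions involve disjoint coordinates. Hence

$$-Z'_{\mathcal H}(x)=\sum_v\sum_{e\in\mathcal H:\,v\in e}w_v\,x^{w(e)-1}Z_{\mathcal H_{v,e}}(x).$$

Consider the finite nonnegative combinations of functions $x^{-c}Z_{\mathcal H'}(x)$, with $c\ge0$ and $\mathcal H'$ admissible. Since $w(e)\le1$, the operator $-d/dx$ preserves this class. Its members are nonnegative, so $(-1)^mZ^{(m)}_{\mathcal H}(1)\ge0$ for every $m$.

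Letting $x\downarrow0$ bounds the sum of the coefficients by one. Setting $x=1$ identifies $\pi_{\mathcal H}(0)$. Finally, the intersection of independent copies of $Q_\mu$ and $Q_x$ has the law of $Q_{\mu x}$. Therefore

$$\mathbb E\,Z_{\mathcal H[Q_\mu]}(x)=Z_{\mathcal H}(\mu x)=\sum_m\pi_{\mathcal H}(m)\big(1-\mu+\mu(1-x)\big)^m.$$

Comparing coefficients of $(1-x)^j$ proves (2). □

### 3.2 Estimating the loss of every defense

Write $\kappa=\kappa(\mu)$. For $\delta\in(0,1)$, set $\Lambda=2\log(1/\delta)$ and $\Gamma=\Lambda\delta^{1-\kappa/2}$, and define

$$g(j)=\int_0^\Lambda e^{-z}\ell_j(z/\mu)\,dz,\qquad \Phi(\mathcal H)=\sum_j\pi_{\mathcal H}(j)g(j).$$

For a defense $S$ and a level $\tau\in[0,1]$, let $\mathcal H_{S,\tau}=\{e_u:L_u(S;\boldsymbol\alpha)>\tau\}$. The values on $Q$ determine $L_u(S;\boldsymbol\alpha)$ whenever $e_u\subseteq Q$. They therefore determine, for all $S$ at once,

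$$\widehat y(S)=\int_0^1\Phi(\mathcal H_{S,\tau}[Q])\,d\tau.\tag{3}$$

**Lemma 3.2** (Loss estimator). *For every admissible $\mathcal H$,*

$$|\Phi(\mathcal H)|\le\Gamma,\qquad \big|\mathbb E\,\Phi(\mathcal H[Q_\mu])-\mathbf 1\{\mathcal H=\varnothing\}\big|\le2\delta.$$

*Consequently, when $Q=Q_\mu$, we have $|\widehat y(S)|\le\Gamma$ and $|\mathbb E\,\widehat y(S)-(1-L(S;\boldsymbol\alpha))|\le2\delta$.*

*Proof.* By (1), $|g(j)|\le\Lambda e^{\Lambda(1/(2\mu)-1)_+}=\Gamma$. Lemma 3.1 then gives $|\Phi|\le\Gamma$.

If $X\sim\mathrm{Bin}(m,\mu)$, then $\mathbb E\binom Xj=\binom mj\mu^j$, so $\mathbb E\,\ell_X(z/\mu)=\ell_m(z)$. Moreover,

$$\int_0^\infty e^{-z}\ell_m(z)\,dz=\sum_j\binom mj(-1)^j=\mathbf 1\{m=0\}.$$

It follows that $|\mathbb E\,g(X)-\mathbf 1\{m=0\}|\le\int_\Lambda^\infty e^{-z/2}dz=2\delta$. Multiply by $\pi_{\mathcal H}(m)$, sum over $m$, and apply (2) to obtain the bias bound. The claims about $\widehat y$ follow from $1-L(S;\boldsymbol\alpha)=\int_0^1\mathbf 1\{\mathcal H_{S,\tau}=\varnothing\}\,d\tau$. □

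### 3.3 Regret analysis

Let $D=\max\{1,\log|\mathcal F|\}$, and note that $D\le|V|$.

**Algorithm 1** MonitorLearn$(\mathbf p,\mu,T)$

1. Set $\delta=(D/T)^{1/(\kappa+1)}$ and $\lambda=\delta^\kappa/\Lambda$.
2. For $t=1,\dots,T$, let $P_t(S)\propto\exp\big(\lambda\sum_{i<t}\widetilde y_i(S)\big)$ on $\mathcal F$.
   - With probability $1-\delta$, deploy $S_t\sim P_t$ and set $\widetilde y_t=0$.
   - Otherwise draw $Q\sim Q_\mu$. If $Q\in\mathcal F$, deploy $Q$ and set $\widetilde y_t=\widehat y/\delta$ using (3). If $Q\notin\mathcal F$, deploy $\varnothing$ and set $\widetilde y_t=0$.

**Theorem 3.3** (Regret upper bound). *Suppose $T>D$, the profile has visibility $\mu$, and $\Pr(Q_\mu\notin\mathcal F)\le T^{-1/2}$. For every value sequence, Algorithm 1 satisfies*

$$\mathcal R(T)\le(5+3\log T)\,D^{1-\gamma(\mu)}\,T^{\gamma(\mu)}.$$

*Proof.* Fix the value sequence, conditioning on it in the i.i.d. case, and put $y_t(S)=1-L(S;\boldsymbol\alpha^t)$. Let $\mathbb E_t$ denote expectation given the past. Lemma 3.2 and $\delta^{-\kappa}\le T$ give

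$$|\mathbb E_t\widetilde y_t(S)-y_t(S)|\le2\delta+\Gamma T^{-1/2}\le(2+\Lambda)\delta,\qquad \mathbb E_t\widetilde y_t(S)^2\le\Gamma^2/\delta.$$

Also $|\lambda\widetilde y_t(S)|\le\delta^{\kappa/2}\le1$. Applying $e^x\le1+x+x^2$ to the total exponential weight yields, for every $S$,

$$\sum_t\big(\widetilde y_t(S)-\langle P_t,\widetilde y_t\rangle\big)\le\frac D\lambda+\lambda\sum_t\langle P_t,\widetilde y_t^2\rangle.$$

Here $D/\lambda=\lambda T\Gamma^2/\delta=\Lambda\delta T$. Take expectations, pay the bias for both terms on the left, and add at most $\delta T$ for the exploration rounds. This gives

$$\mathcal R(T)\le2\Lambda\delta T+2(2+\Lambda)\delta T+\delta T=(5+4\Lambda)\delta T.$$

Finally, $\Lambda\le\frac23\log T$ and $\delta T=D^{1-\gamma(\mu)}T^{\gamma(\mu)}$. □

**Choosing the profile.** By Hoeffding's inequality, the budget condition holds for the constant profile

$$p_v=p:=\eta-\frac{\sqrt{\log T\,\sum_{v\in U}\theta_v^2}}{2\sum_{v\in U}\theta_v},\tag{4}$$

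provided $p\in(0,1)$. This profile has visibility $p^s$.

**Other contagion models.** The proof uses only that $L_u(S;\boldsymbol\alpha)\in[0,1]$ is a known function of $S$ and the values on $e_u$. Theorem 3.3 therefore also holds when protected nodes block propagation. It makes no use of attack feedback, and it covers attackers who do not best respond.

## 4 A matching lower bound

**Theorem 4.1** (Regret lower bound). *Fix integers $s,k\ge1$ and numbers $\bar\eta,\varepsilon>0$ with $\bar\eta^s+9\varepsilon<1$. There are constants $c,C>0$ with the following property. For integers $T\ge2$ and $R,N$ with $C\log T\le R\le\bar\eta N$, there is an instance with unit requirements and budget $R$ on which every learner has*

$$\mathcal R(T)\ge c\,T^{\gamma(\bar\eta^s+9\varepsilon)-\varepsilon}$$

*for some i.i.d. value distribution. Moreover:*

- *The graph is undirected, with at most $CN$ nodes and maximum degree at most $C$.*
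- *There are $N+2q$ uncertain nodes and $R+q$ nodes of known positive value, where $q\le C\log T$ depends only on $\varepsilon$ and $T$.*
- *Every region has at most $s$ uncertain nodes and at most $\max\{s,2\}$ nodes with $b_v>0$.*

In the construction, a defense with low loss spends its whole budget on known nodes. The attack then reveals almost nothing about which such defense is best. A defense that monitors uncertain nodes pays a constant penalty and learns the state of at most about an $\bar\eta^s$ fraction of the relevant regions.

### 4.1 Construction

Throughout this section, constants may depend on $s,k,\bar\eta,\varepsilon$. Set

$$\bar\mu=\bar\eta^s+8\varepsilon,\qquad d=\varepsilon+(1-\varepsilon)\bar\mu,\qquad \kappa=\kappa(d),\qquad \delta=\tfrac1{16}T^{-1/(\kappa+1)},$$

$$K=\lceil s/\varepsilon\rceil,\qquad \xi=\frac1{s^2K},\qquad B=2^{\lceil1/\varepsilon\rceil},\qquad r=1+\lceil\log_B(16T)\rceil,\qquad q=rB.$$

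We need two ingredients, proved in Appendices A and B.

**Lemma 4.2** (Dispersed regions). *For large $N$, there is a family $\mathcal E$ of $s$-subsets of an $N$-set, with bounded degree, and a random sequence $\mathcal A=(A_1,\dots,A_J)$ of its members, with fixed length $J=\Omega(N)$, such that:*

1. *no member of $\mathcal E$ meets two terms of $\mathcal A$;*
2. *for every $S$ with $|S|\le\bar\eta N$, we have $\Pr(A_j\subseteq S\mid A_1,\dots,A_{j-1})\le\bar\eta^s+6\varepsilon$.*

**Lemma 4.3** (A bias hidden by thinning). *Let $\Pr(M=m)=\varepsilon(1-\varepsilon)^m$ for $m\ge0$, and let $M'\sim\mathrm{Bin}(M,\bar\mu)$. There is a function $f$ with $|f|\le1$, $f(0)=\delta$, and $|\mathbb E[f(M)\mid M']|\le\delta^{\kappa/2}$.*

**The network.** We use values four times larger than the normalization allows. Dividing by four at the end changes only $c$. The *valuable* nodes are:

- $N$ *core* nodes, each with interval $[0,2/s+1/s^2]$;
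- for each $(j,i,b)\in[r]\times[B]\times\{\pm1\}$, a *switch* of known value $2$ and a *signal* with interval $[0,\xi]$;
- $R-q$ isolated *anchors* of known value $4$.

There are three kinds of *groups*. A core group is a member of $\mathcal E$. A switch pair consists of the two switches $(j,i,\pm1)$. A signal group consists of the switch and the signal with the same index.

For each group, add a hub of value zero and join it to each group member by a path of length $k$ through new nodes of value zero. The valuable nodes in a hub's region are exactly its group. Every other region contains at most one valuable node. The structural claims of Theorem 4.1 follow.

**The values.** Each round uses an independent copy of the following experiment. Under the reference law $P_0$, draw $M$ as in Lemma 4.3. Independently draw $Y=(I_j,c_j)_{j\le r}$ uniformly from $([B]\times\{\pm1\})^r$. For a hidden array $\omega\in\{\pm1\}^{r\times B}$, define the law $P_\omega$ of $(M,Y)$ by

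$$\frac{dP_\omega}{dP_0}=1+\tfrac12f(M)\chi_\omega(Y),\qquad \chi_\omega(Y)=\prod_{j=1}^rc_j\,\omega_{j,I_j}.\tag{5}$$

This is a probability law because $\chi_\omega$ has mean zero under $P_0$. Given $(M,Y)$, all laws generate the values in the same way.

1. The signals $(j,I_j,c_j)$ have value $\xi$. All other signals have value zero.
2. Draw $\mathcal A$, whose terms we call *active* groups. They are disjoint by Lemma 4.2(1). Throw $M$ balls independently and uniformly into them. Let $h_A=1$ if $A$ receives a ball, and $h_A=0$ otherwise.
3. For each active group $A=\{v_1,\dots,v_s\}$, listed in a fixed order, draw fresh independent $\phi_1,\dots,\phi_{s-1}$ uniformly from $[K]$. With $\phi_0=0$ and $\phi_s=h_A$, set
$$\alpha_{v_i}=2/s+\xi(\phi_i-\phi_{i-1}).$$
All remaining core nodes have value zero.

An active group has total value $2+\xi h_A$. Every other core group contains a node of value zero, by Lemma 4.2(1). Its total is thus at most $(s-1)(2/s+1/s^2)<2$.

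### 4.2 Loss and information in one round

Call a defense *guarded* if it contains all anchors and meets every switch pair, and *open* otherwise. A guarded defense exhausts the budget. It therefore consists of the anchors and the switches $(j,i,\sigma_{ji})$ for some $\sigma\in\{\pm1\}^{r\times B}$. Denote it by $S_\sigma$, and put

$$\rho_j=\frac1B\sum_{i=1}^B\sigma_{ji}\omega_{ji},\qquad \Pi(\sigma,\omega)=\prod_{j=1}^r\rho_j,\qquad \Delta=\xi\varepsilon2^{-r-1}\delta.$$

**Lemma 4.4** (Loss gaps). *Under $P_\omega$, the defense $S_\omega$ is optimal. The expected excess loss of $S_\sigma$ is $\Delta(1-\Pi(\sigma,\omega))$, and that of an open defense is at least one.*

*Proof.* An open defense has loss $4$. For $S_\sigma$, let $F=\{j:c_j\ne\sigma_{j,I_j}\}$. These are the indices $j$ whose positive signal has an unprotected switch. The loss is $2$ if $M=0$ and $F=\varnothing$, and it is $2+\xi\le3$ otherwise.

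Under $P_0$, the set $F$ is uniform and independent of $(I_1,\dots,I_r)$. Also

$$\chi_\omega(Y)=(-1)^{|F|}\prod_j\sigma_{j,I_j}\omega_{j,I_j}.\tag{6}$$

Thus $P_\omega(M=0,F=\varnothing)=\varepsilon2^{-r}\big(1+\frac\delta2\Pi(\sigma,\omega)\big)$, which proves the claims. □

Let $\mathcal I_\omega(S)$ be the divergence $\mathrm{KL}(P_0\,\|\,P_\omega)$ between the laws of one round's feedback under defense $S$. For any randomized statistic $O$ of $(M,Y)$, the likelihood ratio is $1+\psi$, where $\psi=\frac12\mathbb E_0[f(M)\chi_\omega(Y)\mid O]$. We have $\mathbb E_0\psi=0$ and $|\psi|\le1/2$. Since $-\log(1+\psi)\le-\psi+\psi^2$ in this range,

$$\mathrm{KL}(P_0^O\,\|\,P_\omega^O)\le\tfrac14\,\mathbb E_0\Big[\big(\mathbb E_0[f(M)\chi_\omega(Y)\mid O]\big)^2\Big].\tag{7}$$

**Lemma 4.5** (Information from monitoring). *For every open $S\in\mathcal F$ and every $\omega$, we have $\mathcal I_\omega(S)\le\frac14(\delta^\kappa+1/T)$.*

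*Proof.* The attacker chooses among the unprotected anchors and the hubs of unprotected switch pairs. This choice depends only on $S$ and reveals only known values. It remains to bound the information in the values on $S$.

Suppose $S$ omits node $v_i$ of an active group $A$. The observed values in $A$ are a function of

$$(\phi_1,\dots,\phi_{i-1},\ \phi_i-h_A,\dots,\phi_{s-1}-h_A).$$

The laws of this vector for $h_A=0$ and $h_A=1$ have total variation distance at most $(s-1)/K\le\varepsilon$. They therefore share a common component of mass $1-\varepsilon$. Consequently, the observed values can be simulated by a procedure that reads $h_A$ only when an independent coin of bias $\varepsilon$ comes up heads.

Let $\mathcal V$ consist of the active groups contained in $S$ and those whose coins come up heads. The pair $(\mathcal A,\mathcal V)$ is independent of $(M,Y)$ and has the same law under all hypotheses. The entire feedback can be simulated from $Y,\mathcal A,\mathcal V$, and $(h_A)_{A\in\mathcal V}$, without knowledge of $\omega$.

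Since $|S|\le R\le\bar\eta N$, Lemma 4.2(2) shows that $|\mathcal V|$ is stochastically dominated by $\mathrm{Bin}(J,\bar\eta^s+7\varepsilon)$. For sufficiently large $C$,

$$\Pr(|\mathcal V|>\bar\mu J)\le e^{-2\varepsilon^2J}\le1/T.$$

Condition on $(\mathcal A,\mathcal V)$. If $|\mathcal V|\le\bar\mu J$, the bits $(h_A)_{A\in\mathcal V}$ can be simulated from $M'\sim\mathrm{Bin}(M,\bar\mu)$: keep each of $M'$ balls with probability $|\mathcal V|/(\bar\mu J)$, and throw the kept balls uniformly into $\mathcal V$. By data processing, (7) with $O=(Y,M')$, and Lemma 4.3, the conditional divergence is at most $\delta^\kappa/4$. Otherwise, (7) bounds it by $1/4$. Averaging over $(\mathcal A,\mathcal V)$ proves the lemma. □

**Lemma 4.6** (Information from attacks). *For every $\sigma$, the average of $\mathcal I_\omega(S_\sigma)$ over uniform $\omega$ is at most $\frac14B^{1-r}$.*

*Proof.* The defense contains no uncertain node, so only the attack is informative.

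If the loss is $2+\xi$, the maximizing targets consist of a set determined by the core values, together with one signal hub for each $j\in F$. The attacker's choice can thus be made uniformly among those core targets and the elements of $F$. Choosing $j^*\in F$ reveals $I_{j^*}$. If the loss is $2$, then $F=\varnothing$, so every signal with an unprotected switch is zero. The maximizers and their values are then determined by $\sigma$ and the core values.

Give the defender the larger statistic $O$ consisting of $M$, all core values, $F$, the choice just described, and $I_{j^*}$ if some $j^*$ is chosen. Under $P_0$, the unrevealed indices $I_j$ remain independent and uniform given $O$. By (6),

$$\big|\mathbb E_0[f(M)\chi_\omega(Y)\mid O]\big|\le\prod_{j:\,I_j\text{ unrevealed}}|\rho_j|.$$

There are at least $r-1$ factors. For uniform $\omega$, the $\rho_j$ are independent with second moment $1/B$. The law of $O$ under $P_0$ does not depend on $\omega$, so averaging (7) gives the claim. □

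### 4.3 Regret analysis

*Proof of Theorem 4.1.* Fix a learner, and let $\mathcal R_\omega$ be its regret under $P_\omega$. Modify it as follows. When its next move would bring the number of open rounds above $\delta T$, switch permanently to a fixed guarded defense.

Every open round costs at least one, so Markov's inequality bounds the probability of switching by $\mathcal R_\omega/(\delta T)$. Every guarded round costs at most $2\Delta\le\delta$. The modified learner therefore has regret $\mathcal R'_\omega\le2\mathcal R_\omega$.

Let $\mathbb P_0$ and $\mathbb P_\omega$ be the laws of its transcript. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)=\mathbb E_0\sum_t\mathcal I_\omega(S_t)$. By Lemmas 4.5 and 4.6,

$$\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\tfrac14\big(\delta^{\kappa+1}T+\delta+TB^{1-r}\big)\le\tfrac18.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$.

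Write $S_t=S_{\sigma_t}$ in guarded rounds, and let

$$X_\omega=\frac1T\sum_{t\text{ guarded}}|\Pi(\sigma_t,\omega)|\in[0,1].$$

The law $\mathbb P_0$ does not depend on $\omega$, so $\operatorname{avg}_\omega\mathbb E_0X_\omega\le B^{-r/2}\le1/4$. Hence $\operatorname{avg}_\omega\mathbb E_\omega X_\omega\le1/2$. Lemma 4.4 gives $\mathcal R'_\omega\ge\Delta T(1-\mathbb E_\omega X_\omega)$, so some $\omega$ has $\mathcal R_\omega\ge\Delta T/4$.

Finally, $2^r\le4(16T)^\varepsilon$ and $\delta T=T^{\gamma(d)}/16$. Thus $\Delta T=\Omega(T^{\gamma(d)-\varepsilon})$. The theorem follows from $d\le\bar\eta^s+9\varepsilon$. □

## 5 The minimax exponent

Fix $\eta\in(0,1)$ and $s,k\ge1$. Consider the instances with $n$ uncertain nodes, at most $n^2$ nodes in total, unit requirements, budget $\lfloor\eta n\rfloor$, and at most $s$ uncertain nodes per region. Let $\mathcal R^\star(n,T)$ be the largest minimax regret among them. The learner knows the instance but not the values.

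**Theorem 5.1** (Exact exponent). *Let $n\to\infty$, with $\log T=\omega(\log n)$ and $\log T=o(n)$. For arbitrary value sequences, and also for i.i.d. value vectors,*

$$\mathcal R^\star(n,T)=T^{\gamma(\eta^s)+o(1)}.$$

*Proof.* The profile (4) has $p=\eta-o(1)$, and $D\le n^2=T^{o(1)}$. Theorem 3.3 gives the upper bound.

For the lower bound, fix $\bar\eta\in(\eta,1)$ and a small $\varepsilon$. Apply Theorem 4.1 with $R=\lfloor\eta n\rfloor$ and $N=n-2q$. Its hypotheses hold for large $n$ because $q=O(\log T)=o(n)$. Now let $\bar\eta\downarrow\eta$ and $\varepsilon\downarrow0$. □

Some upper restriction on the horizon is necessary. The defender observes its own loss, so Exp3 over $\mathcal F$ has regret $O(\sqrt{T|\mathcal F|\log|\mathcal F|})$ (Auer et al., 2002). On the graphs of Theorem 4.1, this becomes $T^{1/2+o(1)}$ once $\log T=\omega(n)$.

**Corollary 5.2** (Supports starting at zero). *Restrict the class to $a_v=0$ for all $v$, and let $s\ge2$ and $\eta<1/2$. For the same horizons,*

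$$T^{\gamma\left((\eta/(1-\eta))^s\right)-o(1)}\le\mathcal R^\star(n,T)\le T^{\gamma(\eta^s)+o(1)}.$$

*In particular, for every $c>0$, no learner guarantees regret $\mathrm{poly}(|V|)\,T^{1-c}$ on all networks with i.i.d. value vectors and supports $[0,b_v]$.*

*Proof.* The upper bound is unchanged. For the lower bound, widen every interval in Theorem 4.1 to start at zero and keep the same distributions. There are now $n=N+R+3q$ uncertain nodes, with at most $s$ in each region. Taking $R=\lfloor\eta n\rfloor$ gives $R/N\to\eta/(1-\eta)<1$, and the preceding proof applies. For the last claim, take $s$ large and $T=\lceil e^{\sqrt n}\rceil$. □

## 6 Conclusion

Against an informed attacker, the worst-case regret exponent depends only on $\eta^s$, the chance that a random defense observes an entire attack region. It equals $2/3$ when this chance is at least one half, and it approaches one as the chance vanishes. Adaptive monitoring and attack feedback do not improve it.

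Two questions remain open. The first is the exact exponent when all supports start at zero, where Corollary 5.2 leaves a gap and does not cover $\eta\ge1/2$. The second is which graph classes allow the optimal rate in polynomial time, given that the offline problem is NP-hard in general.

## REFERENCES

Anonymous. Approximation and learning in network security games with contagion and uncertainty. Under review at *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

R. Bai, H. Lin, X. Yang, X. Wu, M. Li, and W. Jia. Defending against contagious attacks on a network with resource reallocation. In *AAAI*, 2021.

R. Bai, H. Lin, X. Yang, X. Wu, M. Li, and W. Jia. Stackelberg security games with contagious attacks on a network: Reallocation to the rescue. *J. Artif. Intell. Res.*, 2023.

M.-F. Balcan, A. Blum, N. Haghtalab, and A. Procaccia. Commitment without regrets: Online learning in Stackelberg security games. In *EC*, 2015.

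E. Bampis, D. Christou, B. Escoffier, and Nguyen Kim Thang. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

G. Chen, S. Zhang, Y. Wang, and Y. Ji. Online learning in Stackelberg security games with time-varying attack intensities. arXiv:2608.01703, 2026.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

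T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*, 2022.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

## A PROOF OF LEMMA 4.2

Let $H=\lceil\varepsilon^{-2}\rceil$, and draw a list of $HN$ independent uniform $s$-subsets. Each entry lies in a given set of size at most $\bar\eta N$ with probability at most $\bar\eta^s$. By Hoeffding's inequality and a union bound, every such set contains at most $(\bar\eta^s+\varepsilon)HN$ entries, except with probability $2^Ne^{-2N}<1/2$.

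A node of a given entry has expected degree at most $1+sH$. Put $d_0=2s(1+sH)/\varepsilon$, and delete every entry containing a node of degree greater than $d_0$. By Markov's inequality, each entry is deleted with probability at most $\varepsilon/2$. With probability at least $1/2$, at most $\varepsilon HN$ entries are deleted. Fix a list with both properties, and let $\mathcal E$ be the set of surviving entries.

Set $J=\lfloor\varepsilon N/(sd_0)^2\rfloor$. Call a surviving entry *eligible* at step $j$ if no member of $\mathcal E$ meets both it and one of $A_1,\dots,A_{j-1}$. Choose $A_j$ uniformly from the eligible entries, counted with multiplicity. This ensures property 1.

Each choice makes at most $(sd_0)^2$ entries ineligible, so at least $(1-2\varepsilon)HN$ entries are always eligible. Since $\varepsilon<1/9$, the conditional probability in property 2 is at most

$$\frac{\bar\eta^s+\varepsilon}{1-2\varepsilon}\le\bar\eta^s+6\varepsilon.\qquad\square$$

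## B PROOF OF LEMMA 4.3

If $d\ge1/2$, then $\kappa=2$, and the constant function $f\equiv\delta$ works.

Otherwise, put $\Lambda=2\log(1/\delta)$ and $f(m)=\delta\,\ell_m(\Lambda)$. Then $f(0)=\delta$, and $|f|\le1$ by (1). Let $\beta=(1-\varepsilon)\bar\mu/d$, so that

$$1-\beta=\varepsilon/d,\qquad 1-(1-\varepsilon)(1-\bar\mu+\bar\mu x)=d(1-\beta x).$$

For $z\ge0$ and $|x|\le1$, two applications of the generating function in (1) give

$$\mathbb E\big[\ell_M(z)x^{M'}\big]=\frac{1-\beta}{1-\beta x}\exp\Big(z-\frac{z/d}{1-\beta x}\Big)=e^{z-z/d}\sum_{j\ge0}(1-\beta)\beta^j\,\ell_j(z/d)\,x^j.$$

Taking $z=0$ shows that $\Pr(M'=j)=(1-\beta)\beta^j$. Taking $z=\Lambda$ and comparing coefficients gives

$$\big|\mathbb E[f(M)\mid M'=j]\big|=\delta\,e^{\Lambda-\Lambda/d}\,|\ell_j(\Lambda/d)|\le e^{\Lambda/2-\Lambda/(2d)}=\delta^{(1-d)/d}=\delta^{\kappa/2}.\qquad\square$$
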